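# Over-the-Air Federated Edge Learning Attains 8/9 of the Per-Round Loss Degradation of Any Code

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much is lost by using over-the-air computation (AirComp), rather than the best possible code, in federated edge learning with integrated sensing, communication, and computation (ISCC). Each device pays for all three processes from one energy budget, so devices differ in both gradient quality and received power. For Gaussian gradients, we prove that optimized AirComp achieves at least 8/9 of the per-round loss degradation of every code, for any number of devices, channels, and budgets. The same constant holds when every coded device is given its own channel. It also holds for worst-case guarantees over all tasks with given second moments. More precisely, if AirComp has normalized mean-squared error $1/(1+\Gamma)$, no code on the same channel goes below $1/(1+\Gamma/2)^2$. This bound is tight for every $\Gamma$, and 8/9 is the best possible constant. We also find the exact worst-case curve for every number of orthogonal channels. The proof divides the channel noise among the devices and then cuts the network at a place that depends on the code.

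## I. Introduction

In federated edge learning (FEEL) with wireless sensing, a device acquires samples, computes a gradient, and uploads it, all under one deadline and from one battery. Wen et al. [1] formulated the resulting ISCC design problem. They choose batch sizes, sensing powers, processor speeds, and aggregation parameters to maximize the loss degradation of a training round.

Their uplink is analog AirComp throughout. However, the resource allocation can leave one device with an accurate gradient and a weak signal, and another with the reverse. A linear sum serves such a pair poorly. This raises the question answered here: *under the same budgets, how much more loss degradation can arbitrary coding obtain?*

### A. Related Works

ISCC designs for FEEL fix the transmission method in advance, either orthogonal multiple access (OMA) [2] or analog aggregation [1], [3], [4]. They do not bound what other methods could achieve.

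With Gaussian gradients, a training round is an instance of the Gaussian CEO problem over a multiple-access channel. Gastpar [5] proved that uncoded transmission is optimal for identical devices. This extends to devices whose powers and observation qualities obey an exact proportionality [6], [7]. For identical devices, Lee, Barnes, and Özgür [8] obtained minimax bounds within a logarithmic factor of analog schemes. In the related diamond relay network, bursty amplify-and-forward is within a factor of capacity that is polylogarithmic in the number of relays [9].

These results leave open how suboptimal uncoded transmission can be for arbitrary devices. To our knowledge, no constant-factor guarantee on the loss degradation was known.

We use two earlier ingredients. The threshold form of the best linear scheme is known from relay beamforming and AirComp power control [10], [11]. Lemma 2 is the converse inequality for the CEO problem due to Oohama [12] and to Prabhakaran, Tse, and Ramchandran [13]. We reprove both in the form needed. Combining auxiliary Gaussian noise with the entropy power inequality goes back to Ozarow [14].

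### B. Contributions

The difficulty is that a code can use one device's data as side information for another, which multiplies precisions where AirComp only adds them. With $K$ devices one might expect $K$ such factors. We show that one channel supports at most two.

- **Converse for Arbitrary Devices:** We bound the error of every code in terms of the AirComp signal-to-noise ratio (SNR) and the number of channels alone (Theorem 1).
- **The 8/9 Law:** Coding raises the per-round loss degradation by at most 12.5%. This includes coded OMA with $K$ times the channel uses (Theorem 2).
- **Tightness:** Both bounds are approached by ISCC systems in which AirComp may re-optimize all its resources (Theorem 3).

## II. System Model

### A. Sensing and Local Computation

Consider one round with $K$ devices and a model $\mathbf w\in\mathbb R^N$. An *allocation* gives device $k$ a batch size $b_k$, a sensing power $P_{k,s}$, and a processor speed $f_k$. Following [1], it is feasible if, for all $k$,

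$$
b_k\tau_s+\frac{b_kC}{f_k}+T_u\le\mathcal T,\qquad
E_{k,u}:=E_k-P_{k,s}b_k\tau_s-\Omega_kb_kCf_k^2\ge0 .
$$

Here $\tau_s$ and $C$ are the sensing time and processor cycles per sample, $\Omega_k$ is a processor constant, and $T_u$ is the upload time. The budgets are $\mathcal T$ and $E_k$, and $E_{k,u}$ is the energy left for uploading.

Let $\mathbf g=\nabla F(\mathbf w)$ be the true gradient and $\tilde{\mathbf g}_k=\mathbf g+\mathbf e_k$ the local one. The variance bound of [1, Lemma 1] assigns to device $k$ the error

$$
V_k=\frac1{b_k}\left[\sigma^2+A^2\left(\delta_{k,c}^2+\frac{\delta_s^2}{P_{k,s}}\right)\right].
$$

The three terms come from sampling, clutter, and sensing noise. The constant $A$ bounds the mixed Hessian of the loss. We take it in spectral norm, which is all that the variance bound uses.

### B. Learning Tasks

A task is *admissible* if:

- $F$ is $L$-smooth and $\mathbb E\|\mathbf g\|^2=\Theta>0$;
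- given $F$, the errors $\mathbf e_k$ are independent with mean zero;
- $\mathbb E\|\mathbf e_k\|^2\le V_k$ for all $k$.

The *loss degradation* of an update $\mathbf w^+$ is $\Delta=\mathbb E[F(\mathbf w)-F(\mathbf w^+)]$.

The *Gaussian task* has sample loss $\frac1{2L}\|L\mathbf w-A\mathbf x\|^2$ and clean data $\mathbf x\sim\mathcal N(\bar{\mathbf x},\frac{\sigma^2}{A^2N}\mathbf I)$. Each sample receives independent white Gaussian clutter and noise, of total variances $\delta_{k,c}^2$ and $\delta_s^2/P_{k,s}$. The unknown mean $\bar{\mathbf x}$ is drawn so that $\mathbf g=L\mathbf w-A\bar{\mathbf x}\sim\mathcal N(0,\frac\Theta N\mathbf I)$.

This task is admissible, with $\mathbf e_k\sim\mathcal N(0,\frac{V_k}N\mathbf I)$. Writing any update as $\mathbf w^+=\mathbf w-\hat{\mathbf g}/L$ gives

$$
\Delta=\frac{\Theta}{2L}(1-D),\qquad D:=\frac{\mathbb E\|\mathbf g-\hat{\mathbf g}\|^2}{\Theta}. \tag{1}
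$$

### C. Aggregation via AirComp

A *block* consists of $N$ channel uses, each of duration $\tau_u$. Device $k$ sends $\mathbf t_k\in\mathbb R^N$ with $\tau_u\mathbb E\|\mathbf t_k\|^2\le E_{k,u}$. The server receives $\sum_k\sqrt{H_k}\,\mathbf t_k+\mathbf n_u$, where $H_k$ is the channel gain and $\mathbf n_u\sim\mathcal N(0,\frac{\delta_u^2}N\mathbf I)$.

AirComp sends $\mathbf t_k=\sqrt{\eta/H_k}\,\alpha_k\tilde{\mathbf g}_k$, with $\alpha_k\ge0$ and $\sum_k\alpha_k=1$. Dividing the received signal by $\sqrt\eta$ gives an unbiased gradient with error at most

$$
\mathcal E=\frac{\delta_u^2}{\eta}+\sum_k\alpha_k^2V_k .
$$

This is the objective of problem $\mathcal P_2$ in [1]. As in that problem, the weights $\alpha_k$ are design variables. In place of the unit-variance normalization of [1], we charge for the full second moment of the signal:

$$
\tau_u\eta\alpha_k^2(\Theta+V_k)/H_k\le E_{k,u}. \tag{2}
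$$

For a given allocation, the *AirComp SNR* $\Gamma$ is the maximum of $\Theta/\mathcal E$ subject to (2). Let $\Gamma^\star$ be its supremum over feasible allocations, assumed positive.

### D. Aggregation via Arbitrary Codes

A *$J$-block code* selects a feasible allocation and partitions the devices into groups $\mathcal K_1,\dots,\mathcal K_J$. Each group transmits in its own block, with independent noise. A device may send any measurable function of its raw samples that meets its energy constraint. The server may apply any function to the received blocks. Shared randomness is allowed.

Thus $J=1$ is the channel used by AirComp, and $J=K$ is OMA. The extra blocks and the encoding operations are free of charge.

## III. Loss Degradation Analysis

Fix an allocation. Devices with no observation or no received energy can be discarded. For the others, define the positive numbers

$$
q_k=\frac{\Theta}{V_k},\qquad s_k=\frac{H_kE_{k,u}}{\tau_u\delta_u^2},\qquad r_k=\frac{s_k}{1+q_k},\qquad m_k=\sqrt{q_kr_k}.
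$$

Here $q_k$ is the gradient precision and $s_k$ is the receive SNR. Note that $s_k=m_k^2+r_k$. At full analog power, $m_k^2$ carries the true gradient and $r_k$ carries the local error.

### A. Optimal AirComp

**Lemma 1 (AirComp Performance).** *For each allocation,*

$$
\Gamma=\min_{\lambda_k\ge0,\ \sum_k\lambda_k=1}\ \sum_k\gamma_k,\qquad \gamma_k:=\frac{m_k^2}{\lambda_k+r_k}. \tag{3}
$$

*With a suitable learning rate, AirComp achieves $\Delta\ge\frac{\Theta}{2L}\frac{\Gamma}{1+\Gamma}$ on every admissible task. On the Gaussian task, this is its optimal value. Moreover,*

$$
\Gamma^\star=\sup_{\beta>0}\Big\{\sum_k\ \sup_{b_k,P_{k,s},f_k}\big[q_k-(\sqrt{q_k}-\beta\sqrt{r_k})_+^2\big]-\beta^2\Big\}, \tag{4}
$$

*where each inner supremum is over the feasible choices of device $k$.*

*Proof:* See Appendix A. ∎

In (3), $\lambda_k$ is a share of the channel noise assigned to device $k$. Formula (4) reduces the joint design to a scalar search and $K$ separate single-device problems. We write

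$$
\Delta_{\rm air}=\frac{\Theta}{2L}\,\frac{\Gamma^\star}{1+\Gamma^\star}.
$$

### B. Two Information Bounds

Consider any code on the Gaussian task. The deviations of the samples from their batch means are independent of $(\mathbf g,\tilde{\mathbf g}_1,\dots,\tilde{\mathbf g}_K)$. Collect them and all random seeds in a variable $\omega$, and reveal $\omega$ to the server, which can only help it.

From now on, all entropies, mutual informations, and conditional expectations are also conditioned on $\omega$. Second moments are averaged over $\omega$.

After rescaling, the gradient is $G$, and device $k$ observes $U_k$ and contributes $X_k$ to the received signal:

$$
U_k=G+W_k/\sqrt{q_k},\qquad X_k=\phi_k(U_k,\omega),\qquad \mathbb E\|X_k\|^2\le Ns_k .
$$

Here $G$, the $W_k$, and the noises of the blocks are independent standard Gaussian vectors.

For numbers $\ell_k>0$, introduce virtual outputs $Y_k=X_k+Z_k$ with independent $Z_k\sim\mathcal N(0,\ell_k\mathbf I)$. Put

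$$
\xi_k=\exp\!\Big(-\frac2N I(U_k;Y_k\mid G)\Big)\in(0,1].
$$

A large $\xi_k$ means that $Y_k$ reveals little about the local error. The next lemma shows that such outputs also reveal little about $G$.

**Lemma 2 (Sensing Bound, after [12], [13]).** *For every set $\mathcal R$ of devices,*

$$
\exp\!\Big(\frac2N I\big(G;(Y_k)_{k\in\mathcal R}\big)\Big)\le1+\sum_{k\in\mathcal R}q_k(1-\xi_k).
$$

*Proof:* See Appendix B. ∎

A device with small $\xi_k$ must spend power on its local error. That power cannot add coherently with the other signals.

**Lemma 3 (Superposition Bound).** *Suppose $\ell_k/\xi_k\ge\ell_k+r_k$ for every $k$ in a set $\mathcal S$. Then*

$$
\exp\!\Big(\frac2N I\Big(G;\sum_{k\in\mathcal S}Y_k\Big)\Big)\le1+\sum_{k\in\mathcal S}\frac{m_k^2\xi_k}{\ell_k}.
$$

*Proof:* See Appendix C. ∎

### C. The Limit of Any Code

Define

$$
\Psi_J(\Gamma)=\max\Big\{(1+c)\prod_{j=1}^J(1+z_j^2):\ c,z_j\ge0,\ \ c+\Big(\sum_{j=1}^Jz_j\Big)^2\le\Gamma\Big\}.
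$$

This function is continuous and nondecreasing in $\Gamma$.

**Theorem 1.** *On the Gaussian task, every $J$-block code satisfies*

$$
1/D\le\Psi_J(\Gamma)\le\Psi_J(\Gamma^\star),
$$

*where $\Gamma$ is the AirComp SNR of the code's allocation. If $J=1$ or $\Gamma\le8$, then*

$$
\Psi_J(\Gamma)=(1+\Gamma/2)^2. \tag{5}
$$

*Proof:* **Dividing the noise.** Fix $\lambda_k>0$ with $\sum_k\lambda_k=1$, and define $\gamma_k$ as in (3). Let $\Lambda_j=\sum_{k\in\mathcal K_j}\lambda_k$, and take $\ell_k=\lambda_k/\Lambda_j$ for $k\in\mathcal K_j$. These variances sum to one in each group. We may therefore represent the output of block $j$ as $\sum_{k\in\mathcal K_j}Y_k$.

**Choosing the cut.** The code determines the numbers $\xi_k$. Let

$$
\mathcal S=\Big\{k:\ \xi_k\le\frac{\lambda_k}{\lambda_k+r_k}\Big\},\qquad \mathcal S_j=\mathcal S\cap\mathcal K_j,\qquad B_j=\sum_{k\in\mathcal S_j}Y_k .
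$$

For $k\notin\mathcal S$, we have $q_k(1-\xi_k)\le q_kr_k/(\lambda_k+r_k)=\gamma_k$. Lemma 2 gives

$$
\exp\!\Big(\frac2NI\big(G;(Y_k)_{k\notin\mathcal S}\big)\Big)\le1+c,\qquad c:=\sum_{k\notin\mathcal S}\gamma_k. \tag{6}
$$

For $k\in\mathcal S_j$, we have

$$
\frac{\ell_k}{\xi_k}\ge\frac{\lambda_k+r_k}{\Lambda_j}\ge\ell_k+r_k .
$$

Hence Lemma 3 applies to $\mathcal S_j$, and $m_k^2\xi_k/\ell_k\le\Lambda_j\gamma_k$. Therefore

$$
\exp\!\Big(\frac2NI(G;B_j)\Big)\le1+z_j^2,\qquad z_j:=\Big(\Lambda_j\sum_{k\in\mathcal S_j}\gamma_k\Big)^{1/2}. \tag{7}
$$

**Combining the two sides.** The received blocks are functions of $(Y_k)_{k\notin\mathcal S},B_1,\dots,B_J$. These $J+1$ objects are independent given $G$. So the information $I$ that the server has about $G$ is at most the sum of their individual informations.

The Gaussian maximum-entropy bound gives $D\ge e^{-2I/N}$. By (6) and (7),

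$$
1/D\le(1+c)\prod_j(1+z_j^2).
$$

Since $\sum_j\Lambda_j=1$, Cauchy–Schwarz gives $(\sum_jz_j)^2\le\sum_{k\in\mathcal S}\gamma_k$. Thus $1/D\le\Psi_J(\sum_k\gamma_k)$. Letting $\lambda$ approach a minimizer of (3) proves the first claim.

**Evaluating the bound.** For $J=1$, (5) follows from the arithmetic–geometric mean inequality, with equality at $c=z_1^2=\Gamma/2$.

If $J\ge2$ and $\Gamma\le8$, every feasible point has $z_1z_2\le(z_1+z_2)^2/4\le2$. Consequently,

$$
(1+z_1^2)(1+z_2^2)=1+(z_1+z_2)^2+z_1z_2(z_1z_2-2)\le1+(z_1+z_2)^2 .
$$

Replacing $(z_1,z_2)$ by $(z_1+z_2,0)$ preserves feasibility and does not decrease the product. Repeating this step reduces the problem to $J=1$. ∎

**Theorem 2.** *On the Gaussian task, every code with any number of blocks satisfies*

$$
\frac{\Delta}{\Delta_{\rm air}}\le1+\min\Big\{\frac{\Gamma^\star}4,\ \frac18,\ \frac1{\Gamma^\star}\Big\}. \tag{8}
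$$

*In particular, $\Delta_{\rm air}\ge\frac89\Delta$. No code can guarantee more than $\frac98\Delta_{\rm air}$ over all admissible tasks.*

*Proof:* If $\Gamma^\star\le8$, then (1) and Theorem 1 give

$$
\frac{\Delta}{\Delta_{\rm air}}\le\Big(1-\frac4{(2+\Gamma^\star)^2}\Big)\frac{1+\Gamma^\star}{\Gamma^\star}=1+\frac{\Gamma^\star}{(2+\Gamma^\star)^2}.
$$

The last denominator is at least each of $4$, $8\Gamma^\star$, and $(\Gamma^\star)^2$, which proves (8).

If $\Gamma^\star>8$, then $D\ge0$ gives $\Delta/\Delta_{\rm air}\le1+1/\Gamma^\star$. In this range, $1/\Gamma^\star$ is the minimum in (8).

The final statement follows because the Gaussian task is admissible. ∎

**Remark 1 (Coding Near Convergence).** Since $\gamma_k\le q_k$ and $P_{k,s}b_k\tau_s\le E_k$,

$$
\Gamma^\star\le\frac{\Theta\sum_kE_k}{A^2\delta_s^2\tau_s}.
$$

By (8), the relative gain from coding is $O(\Theta)$ as the gradient vanishes, uniformly over the channel gains.

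**Remark 2 (Comparison with Classical Converses).** Neither classical converse gives a constant factor. For one device with $q_1=s_1=\varepsilon$, the cut-set bound only yields $1/D-1\le\varepsilon$, whereas $\Gamma<\varepsilon^2$. The argument of [5] pools all observations in one encoder with the largest possible received power. For the devices of the next section, its lower bound on $D$ tends to zero however small $\Gamma$ is.

## IV. Tightness Under Joint Resource Allocation

The extremal system has one nearby device with a small battery and $J$ distant devices with large batteries. The nearby device delivers a coarse gradient almost perfectly. The distant devices then encode only what the server does not yet know.

**Theorem 3.** *For every $J\ge1$, $\Gamma_0>0$, and $\varepsilon>0$, there is an ISCC system with $J+1$ devices and sufficiently large $N$ such that $\Gamma^\star\le\Gamma_0$, while a $J$-block code achieves*

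$$
1/D\ge\Psi_J(\Gamma_0)-\varepsilon
$$

*on the Gaussian task. The constant 8/9 cannot be improved, even with two devices and one block.*

*Proof:* See Appendix D. ∎

**Remark 3 (Scope).** The converse holds separately for each allocation and channel realization. The factor 8/9 therefore survives averaging over fading known to all parties.

The results concern one round, with no feedback inside it, and at most $N$ channel uses per device. The last restriction matters. One device with an exact gradient, $s_1=2$, and unlimited bandwidth approaches $D=e^{-2}$, a gain of about 30%. Codes may also gain more on particular non-Gaussian tasks, though they cannot guarantee it over the admissible class.

## V. Numerical Illustration

The table evaluates the closed forms above. Degradations are in units of $\Theta/(2L)$. The entries hold for every $K$ and $J$, and each bound is approached by two devices on one block.

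| $\Gamma^\star$ | AirComp | Bound for any code | Largest gain |
|---|---|---|---|
| 0.1 | 0.091 | 0.093 | 2.3% |
| 0.5 | 0.333 | 0.360 | 8.0% |
| 1 | 0.500 | 0.556 | 11.1% |
| 2 | 0.667 | 0.750 | 12.5% |
| 4 | 0.800 | 0.889 | 11.1% |
| 8 | 0.889 | 0.960 | 8.0% |

Mean-squared error behaves differently. On one block, coding can reduce it by the factor $(1+\Gamma^\star/2)^2/(1+\Gamma^\star)$, which is unbounded. Large reductions occur only when AirComp already obtains nearly all of the available degradation.

## VI. Conclusion

We determined the worst-case cost of restricting an ISCC training round to AirComp. Optimized AirComp retains at least 8/9 of the loss degradation that any code can guarantee, and this constant is sharp. Interactive codes across several rounds and multi-antenna servers remain open.

## Appendix A: Proof of Lemma 1

Set $a_k=\sqrt{\eta\Theta}\,\alpha_k/\delta_u$. Then (2) becomes $0\le a_k\le m_k$, and

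$$
\frac\Theta{\mathcal E}=\frac{(\sum_ka_k)^2}{1+\sum_ka_k^2/q_k}. \tag{9}
$$

For positive $\lambda_k$ summing to one, Cauchy–Schwarz gives

$$
\frac{(\sum_ka_k)^2}{\sum_k(\lambda_k+a_k^2/q_k)}\le\sum_k\frac{a_k^2}{\lambda_k+a_k^2/q_k}\le\sum_k\gamma_k .
$$

By continuity, $\Gamma\le\sum_k\gamma_k$ on the whole simplex.

For equality, choose $\theta>0$ with $\sum_k(\theta m_k-r_k)_+=1$. Put

$$
\lambda_k=(\theta m_k-r_k)_+,\qquad a_k=\min\{m_k,\theta q_k\}.
$$

In both cases of the minimum, $\lambda_k+a_k^2/q_k=\theta a_k$ and $\gamma_k=a_k/\theta$. Thus (9) equals $\sum_k\gamma_k$, which proves (3).

With learning rate $\rho$, smoothness and unbiasedness give

$$
\Delta\ge\rho\Theta-\frac{L\rho^2}2(\Theta+\mathcal E),
$$

with equality on the Gaussian task. The maximum over $\rho$ is $\Theta^2/[2L(\Theta+\mathcal E)]$, which proves the degradation claims.

Finally, (9) equals

$$
\sup_{\beta>0}\Big\{\sum_k\big(2\beta a_k-\beta^2a_k^2/q_k\big)-\beta^2\Big\}.
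$$

The maximum of the $k$th summand over $0\le a_k\le m_k$ is $q_k-(\sqrt{q_k}-\beta\sqrt{r_k})_+^2$. The feasibility constraints are separate across devices, so exchanging suprema proves (4). ∎

## Appendix B: Proof of Lemma 2

We use three standard facts for random vectors in $\mathbb R^N$ with finite second moments [15].

- *Maximum entropy:* $h(V\mid T)\le\frac N2\ln\big(2\pi e\,\mathbb E\|V-\psi(T)\|^2/N\big)$ for any function $\psi$.
- *Stam's inequality:* a smooth positive density $p$ with Fisher information $\mathcal J=\int p\|\nabla\ln p\|^2$ has entropy at least $\frac N2\ln(2\pi eN/\mathcal J)$.
- *Conditional entropy power inequality:* if the $Y_k$ are independent given $T$, then $e^{2h(\sum_kY_k\mid T)/N}\ge\sum_ke^{2h(Y_k\mid T)/N}$. This follows from the unconditional version and convexity of log-sum-exp.

Fix $\omega$, and let $\varphi_v$ be the $\mathcal N(0,v\mathbf I)$ density. The likelihood of $Y_k$ is

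$$
p_k(y\mid g)=\int\varphi_{\ell_k}\big(y-\phi_k(u,\omega)\big)\,\varphi_{1/q_k}(u-g)\,du .
$$

It is the Gaussian convolution of a bounded positive function, so it is smooth and positive in $g$. Differentiating under the integral gives

$$
\nabla_g\ln p_k(Y_k\mid G)=\sqrt{q_k}\,\hat W_k,\qquad \hat W_k:=\mathbb E[W_k\mid G,Y_k].
$$

The score of the posterior of $G$ given $(Y_k)_{k\in\mathcal R}$ is therefore $-G+\sum_{k\in\mathcal R}\sqrt{q_k}\hat W_k$. Given $G$ and $\omega$, the $\hat W_k$ are independent with mean zero. The posterior Fisher information, averaged over the outputs and $\omega$, is thus

$$
\mathbb E\mathcal J=N+\sum_{k\in\mathcal R}q_k\,\mathbb E\|\hat W_k\|^2 .
$$

Since $W_k$ is independent of $G$, we have $I(W_k;G,Y_k)=I(U_k;Y_k\mid G)$. Maximum entropy then gives $\mathbb E\|W_k-\hat W_k\|^2\ge N\xi_k$. By orthogonality, $\mathbb E\|\hat W_k\|^2\le N(1-\xi_k)$.

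Apply Stam's inequality to each posterior, and then Jensen's inequality, to obtain

$$
h\big(G\mid(Y_k)_{k\in\mathcal R}\big)\ge\frac N2\ln\frac{2\pi e}{1+\sum_{k\in\mathcal R}q_k(1-\xi_k)} .
$$

Subtracting this from $h(G)=\frac N2\ln(2\pi e)$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

The empty set is trivial. Otherwise, let all sums run over $\mathcal S$, and put $B=\sum_kY_k$ and $v_k=\ell_k/\xi_k$. Then

$$
h(Y_k\mid G)=h(Z_k)+I(U_k;Y_k\mid G)=\frac N2\ln(2\pi e\,v_k). \tag{10}
$$

Let $\bar X_k=\mathbb E[X_k\mid G]$. Maximum entropy, (10), and the hypothesis give

$$
\ell_k+\frac1N\mathbb E\|X_k-\bar X_k\|^2\ge v_k\ge\ell_k+r_k .
$$

By orthogonality and the energy constraint,

$$
\mathbb E\|\bar X_k\|^2\le N(s_k-r_k)=Nm_k^2 .
$$

Distinct signals are independent given $G$ and $\omega$. Hence, for $i\ne k$,

$$
\mathbb E\langle X_i,X_k\rangle=\mathbb E\langle\bar X_i,\bar X_k\rangle\le Nm_im_k .
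$$

Using $s_k=r_k+m_k^2$ and the hypothesis again,

$$
\frac1N\mathbb E\|B\|^2\le\sum_k(\ell_k+s_k)+\sum_{i\ne k}m_im_k\le\sum_kv_k+\Big(\sum_km_k\Big)^2 .
$$

Maximum entropy turns this into an upper bound on $h(B)$. The conditional entropy power inequality and (10) give $h(B\mid G)\ge\frac N2\ln(2\pi e\sum_kv_k)$. Therefore

$$
e^{2I(G;B)/N}\le1+\frac{(\sum_km_k)^2}{\sum_kv_k}\le1+\sum_k\frac{m_k^2}{v_k},
$$

where the last step is Cauchy–Schwarz. ∎

## Appendix D: Proof of Theorem 3

By continuity, choose strictly positive $c,z_1,\dots,z_J$ with

$$
c+\Big(\sum_jz_j\Big)^2\le\Gamma_0,\qquad (1+c)\prod_j(1+z_j^2)>\Psi_J(\Gamma_0)-\varepsilon .
$$

**The system.** Index the devices by $0,\dots,J$. Set $\Theta=A=\delta_s=\delta_u=\tau_s=\tau_u=1$, and fix any common values of $\sigma^2$, $\delta_c^2$, $\Omega$, and $C$. For a large integer $n$, let $\mathcal T=T_u+n+Cn^3$ and

$$
E_0=c,\quad H_0=n^2,\qquad E_j=n^2,\quad H_j=z_j^2/n^2\quad(1\le j\le J).
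$$

**AirComp.** Every feasible allocation has $q_0\le b_0P_{0,s}\le c$ and $s_j\le H_jE_j=z_j^2$. In (3), take $\lambda_0=0$ and $\lambda_j=z_j/\sum_iz_i$. Then $\gamma_0\le q_0$ and $\gamma_j\le s_j/\lambda_j$. Hence

$$
\Gamma^\star\le c+\Big(\sum_jz_j\Big)^2\le\Gamma_0 .
$$

**The code's allocation.** Take $b_k=n$ and $f_k=n^{-2}$ for all $k$. Take $P_{0,s}=c(1-1/n)/n$, and $P_{j,s}=1$ for $j\ge1$. Each device spends $\Omega Cn^{-3}$ on computation, so this allocation is feasible for large $n$. As $n\to\infty$,

$$
q_0\to c,\qquad s_0\to\infty,\qquad q_j\to\infty,\qquad s_j\to z_j^2 . \tag{11}
$$

None of these quantities depends on $N$.

**The code.** Devices 0 and 1 share the first block, and each device $j\ge2$ has its own. We use two coding theorems, both as $N\to\infty$, with rates in nats per coordinate.

1. By the Gaussian multiple-access coding theorem [16], rates are decodable if
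$$
e^{2R_0}<1+\frac{s_0}{1+s_1},\qquad e^{2R_j}<1+s_j\quad(j\ge1).
$$
2. Let $0<p_k<q_k$, $\pi_{-1}=1$, and $\pi_k=\pi_{k-1}+p_k$. By the Berger–Tung theorem for the Gaussian CEO problem [12], [13], any distortion above $1/\pi_J$ is achievable if
$$
e^{2R_k}>\frac{q_k}{q_k-p_k}\cdot\frac{\pi_k}{\pi_{k-1}}\qquad(0\le k\le J).
$$
This is the successive-decoding corner of the rate region, where description $k$ is $G$ plus noise of variance $1/p_k$.

Channel decoding errors have vanishing probability. After the estimate is projected onto the ball of radius $2\sqrt N$, their contribution to $D$ also vanishes.

Fix positive $p_k$ with $p_0<c$ and $\pi_j/\pi_{j-1}<1+z_j^2$. Choose them close enough to equality that $\pi_J>\Psi_J(\Gamma_0)-\varepsilon$. By (11), both sets of rate conditions can be met for large $n$. Taking $N$ large proves the first claim.

For $J=1$ and $\Gamma_0=2$, AirComp has degradation at most $\frac23\cdot\frac\Theta{2L}$, while the code approaches $\frac34\cdot\frac\Theta{2L}$. The ratio of these values is 8/9. ∎
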